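\documentclass[letterpaper, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite,url}
\usepackage{microtype}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xd}{\mathcal{X}_d}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\top}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\widthop}{\operatorname{width}}
\newcommand{\vol}{\operatorname{vol}}

\title{Set-Membership Multilateration Certificates:\\
An Elementary Proof of the Support Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Calafiore's directional certificates for
range-based localization with bounded errors. They concern the set
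$\X=\Xd\cap\Hset$, where $\Xd$ is a polyhedron and $\Hset$ is the
intersection of finitely many Euclidean balls. The central result
expresses the support function of $\Hset$ as a minimum over
simplex-weighted enclosing balls, and it was derived from Lagrangian
strong duality under the assumption that $\Hset$ has an interior point.
We obtain it by differentiating one quadratic identity. The proof uses no
duality, multiplier, or separation theorem, needs only
$\Hset\neq\varnothing$, and exhibits the support point. For affinely
spanning anchors we also give a short proof of the width bound for $\Xd$,
so that the hybrid bounds for $\X$ are established in full.
\end{abstract}

\section{Introduction}
Multilateration recovers a position from its distances to known anchors.
When each distance is known only up to an interval, the set-membership
approach \cite{Milanese1996} asks for a region that is certain to contain
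the position. Calafiore \cite{CalafioreSIAM} constructed such a region,
$\X=\Xd\cap\Hset$, from a polyhedron $\Xd$ of differenced measurements
and the intersection $\Hset$ of the balls given by the upper range bounds.

The size of $\X$ was then analyzed in \cite{CalafioreGeometry}. We regard
Proposition~3 of that paper as its main theorem. It consists of an exact
formula for the support function of $\Hset$, assuming that $\Hset$ has
nonempty interior, and of the resulting hybrid bound on the width of $\X$,
assuming also that the anchors affinely span the space. The proof there
forms the Lagrangian dual of a cone program, invokes strong duality under
Slater's condition, splits the multiplier into a scale and a simplex
weight, and eliminates the scale. The exactness of the formula thus comes
from the duality theorem. The other standard route, through the
Karush--Kuhn--Tucker (KKT) conditions at a support point, likewise imports
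the existence of multipliers.

Here we replace these steps by one observation. Each simplex weight
defines a ball containing $\Hset$. Fix a direction as ``up'' and take the
ball whose top point is lowest. If this point violated the $i$th range
constraint, a little more weight on anchor $i$ would lower it further.
Hence it belongs to $\Hset$, and the formula follows.

The ingredients have precedents. Replacing several constraints by one
convex combination is the idea of surrogate duality
\cite{Luenberger1968,GreenbergPierskalla1970}, of which the support
formula is an instance. Simplex-weighted enclosing balls appear in the
work of Beck \cite{Beck2007} and of Xia, Yang, and Wang
\cite{XiaYangWang} on Chebyshev centers; see also \cite{Gale1979} on
systems of spherical inequalities. Testing an optimal weight by moving it
toward a vertex is the device behind the Kiefer--Wolfowitz equivalence
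theorem \cite{KieferWolfowitz1960}, and it is a familiar fact that the
gradient of a dual function consists of constraint residuals. The closest
argument that we know is that of Giunti, Hill, and Ye
\cite[Lemmas~2.9 and~2.11]{GiuntiHillYe}. They minimize the radius of an
aggregated ellipsoid over the simplex and use the KKT conditions to place
its \emph{center} in the intersection. We minimize the height of an
aggregated ball and place its \emph{top point} there. None of these
results is used in our proofs.

The formula and the bounds below are due to \cite{CalafioreGeometry}. This
paper contributes: 1) a proof of the support formula that rests only on
the extreme value theorem and a derivative in one variable; 2) from the
same computation, the formula for every nonempty $\Hset$, together with
the support point; and 3) a shortened form of the argument of
\cite{CalafioreGeometry} for $\Xd$, which makes the treatment
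self-contained.

\section{The localization set}
Let $A=[a^{(1)}\ \cdots\ a^{(m)}]\in\R^{n\times m}$ hold the anchors, and
put $\omega_i\doteq\norm{a^{(i)}}_2^2$. The squared distance from the
target to $a^{(i)}$ is known to lie in $[\xi_i^-,\xi_i^+]$. We write
$[\xi^-,\xi^+]$ for the product of these intervals and
$w\doteq\xi^+-\xi^-\ge0$ for the vector of their lengths. Inequalities and
absolute values of vectors are taken entrywise. Let
\[
Q_m\doteq I_m-\tfrac1m\one\one\tran,
\qquad
S(A)\doteq AQ_mA\tran .
\]
The condition $S(A)\succ0$ says that the anchors affinely span $\R^n$.

The polyhedron of \cite{CalafioreSIAM} is
\begin{equation}
\begin{aligned}
\Xd\doteq\{x\in\R^n:\ &\omega-2A\tran x+\alpha\one\in[\xi^-,\xi^+]\\
&\text{for some }\alpha\in\R\}.
\end{aligned}
\label{eq:Xd}
\end{equation}
In \cite{CalafioreSIAM,CalafioreGeometry} the vector $\omega-2A\tran x$ is
premultiplied by $Q_m$. This changes it by a multiple of $\one$, and so
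gives the same set. In terms of the \emph{slacks}
\[
s_i(x)\doteq\xi_i^+-\norm{x-a^{(i)}}_2^2,\qquad i=1,\ldots,m,
\]
the intersection of balls and the localization set are
\[
\Hset\doteq\{x\in\R^n:s(x)\ge0\},\qquad \X\doteq\Xd\cap\Hset .
\]
For a unit vector $v$ and a set $\Omega\subseteq\R^n$, let
\[
\widthop_v(\Omega)\doteq\sup_{x,y\in\Omega}v\tran(x-y).
\]
The empty set is given width and diameter zero. If $\Hset$ is nonempty,
its support function and its width are denoted by
\[
h_{\Hset}(v)\doteq\max_{x\in\Hset}v\tran x,
\qquad
\psi_{\Hset}(v)\doteq h_{\Hset}(v)+h_{\Hset}(-v).
\]

\section{Directional bounds and the support formula}
All the certificates come from weighted sums of the measurement
constraints. Weights that add up to zero confine $\Xd$ to a slab, while
nonnegative weights that add up to one confine $\Hset$ to a ball. We begin
with the slab.

\begin{proposition}
\label{prop:slab}
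Let $S(A)\succ0$, let $v$ be a unit vector, and put
$z\doteq Q_mA\tran S(A)^{-1}v$. Then
\begin{equation}
\begin{aligned}
\widthop_v(\X)\le\widthop_v(\Xd)&\le\tfrac12 w\tran\abs{z}\\
&\le\tfrac12\norm{w}_2\sqrt{v\tran S(A)^{-1}v}.
\end{aligned}
\label{eq:slab}
\end{equation}
\end{proposition}

\begin{proof}
We have $\one\tran z=0$ and $Az=v$. Multiplying the vector in
\eqref{eq:Xd} by $z\tran$ shows that, for all $x\in\Xd$,
\[
z\tran\omega-2v\tran x\in\{z\tran\xi:\xi\in[\xi^-,\xi^+]\},
\]
a fixed interval of length $w\tran\abs{z}$. This is the middle inequality.
The outer two are $\X\subseteq\Xd$ and Cauchy--Schwarz, since $Q_m^2=Q_m$
gives $\norm{z}_2^2=v\tran S(A)^{-1}v$.
\end{proof}

\begin{corollary}
\label{cor:diam}
If $S(A)\succ0$, then
\[
\diam(\X)\le\diam(\Xd)\le
\frac{\norm{w}_2}{2\sqrt{\lambda_{\min}(S(A))}}.
\]
\end{corollary}

\begin{proof}
The diameter is the supremum of the widths, and
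$v\tran S(A)^{-1}v\le1/\lambda_{\min}(S(A))$ for unit $v$.
\end{proof}

We turn to the balls. For $p$ in the simplex
$\Delta_m\doteq\{p\in\R^m:p\ge0,\ \one\tran p=1\}$, set
\begin{align*}
\rho(p)^2&\doteq p\tran(\xi^+-\omega)+\norm{Ap}_2^2\\
&=p\tran\xi^+-\tfrac12\sum_{i,j}p_ip_j\norm{a^{(i)}-a^{(j)}}_2^2 .
\end{align*}
Expanding the slacks gives
$p\tran s(x)=p\tran(\xi^+-\omega)+2x\tran Ap-\norm{x}_2^2$. Therefore, for
all $x\in\R^n$ and $p\in\Delta_m$,
\begin{equation}
\boxed{\;\rho(p)^2=\norm{x-Ap}_2^2+p\tran s(x).\;}
\label{eq:identity}
\end{equation}
The next proposition reads off the sign of the last term, and the main
result differentiates the identity.

\begin{proposition}
\label{prop:ball}
Let $\Hset\neq\varnothing$. For each $p\in\Delta_m$ we have
$\rho(p)^2\ge0$ and, with $\rho(p)$ the nonnegative root,
\begin{equation}
\X\subseteq\Hset\subseteq\{x\in\R^n:\norm{x-Ap}_2\le\rho(p)\}.
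\label{eq:ball}
\end{equation}
In particular, $\diam(\X)\le2\min_{p\in\Delta_m}\rho(p)$.
\end{proposition}

\begin{proof}
For $x\in\Hset$, the last term of \eqref{eq:identity} is nonnegative.
\end{proof}

\begin{proposition}[Main result]
\label{prop:support}
Let $\Hset\neq\varnothing$. For all $v\in\R^n$,
\begin{equation}
h_{\Hset}(v)=\min_{p\in\Delta_m}
\bigl(v\tran Ap+\norm{v}_2\,\rho(p)\bigr).
\label{eq:support}
\end{equation}
If $v$ is a unit vector and $p$ is any minimizer, then $Ap+\rho(p)v$
maximizes $v\tran x$ over $\Hset$. Moreover, for unit $v$ we have
$\widthop_v(\X)\le\psi_{\Hset}(v)$ and, when $S(A)\succ0$,
\begin{equation}
\widthop_v(\X)\le\min\Bigl\{
\tfrac12w\tran\abs{Q_mA\tran S(A)^{-1}v},\ \psi_{\Hset}(v)\Bigr\}.
\label{eq:hybrid}
\end{equation}
\end{proposition}

\begin{proof}
By homogeneity we may take $\norm{v}_2=1$. Let $p$ minimize the continuous
function $g(q)\doteq v\tran Aq+\rho(q)$ over the compact set $\Delta_m$,
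and put
\[
x\doteq Ap+\rho(p)v .
\]
By \eqref{eq:ball}, $h_{\Hset}(v)\le g(p)=v\tran x$. It therefore suffices
to show that $x\in\Hset$.

If $\rho(p)=0$, then \eqref{eq:ball} reads $\Hset\subseteq\{x\}$, so
$x\in\Hset$. Let $\rho(p)>0$. Identity \eqref{eq:identity} gives
$p\tran s(x)=0$. Hence, along the segment $p_t\doteq(1-t)p+te_i$,
$0\le t\le1$, toward any vertex $e_i$ of $\Delta_m$, it becomes
\[
\rho(p_t)^2=\norm{x-Ap_t}_2^2+t\,s_i(x).
\]
Keep $x$ fixed and differentiate at $t=0$, where $x-Ap=\rho(p)v$. With a
dot for this derivative,
$2\rho(p)\dot\rho=-2\rho(p)\,v\tran A\dot p+s_i(x)$, that is,
\begin{equation}
s_i(x)=2\rho(p)\,\frac{d}{dt}\,g(p_t)\Big|_{t=0^+}.
\label{eq:slack}
\end{equation}
The right side is nonnegative because $p$ is a minimizer. This holds for
every $i$, so $x\in\Hset$.

Finally, $\X\subseteq\Hset$ gives $\widthop_v(\X)\le\psi_{\Hset}(v)$, and
together with \eqref{eq:slab} it gives \eqref{eq:hybrid}.
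\end{proof}

\begin{remark}[Local minimizers]\rm
\label{rem:local}
The function $g$ need not be convex: for two concentric balls of different
radii it is strictly concave on $\Delta_2$. However, the proof uses only
that $p$ is a local minimizer, and its conclusion $x\in\Hset$ implies
$g(p)\le h_{\Hset}(v)\le g(q)$ for all $q\in\Delta_m$. Thus, for nonempty
$\Hset$ and unit $v$, every local minimizer in \eqref{eq:support} is
global, and a weight $p$ is optimal if and only if
$Ap+\rho(p)v\in\Hset$.
\end{remark}

\begin{corollary}
\label{cor:box}
Let $\Hset\neq\varnothing$ and $S(A)\succ0$. Let $u_1,\ldots,u_n$ be
orthonormal eigenvectors of $S(A)$ with eigenvalues
$\lambda_1,\ldots,\lambda_n$, and put
\[
b_j\doteq\min\Bigl\{\frac{\norm{w}_2}{2\sqrt{\lambda_j}},\
\psi_{\Hset}(u_j)\Bigr\}.
\]
Then $\X$ lies in a box $B_U$ with edges of length $b_j$ parallel to
$u_j$. Consequently $\diam(\X)\le(\sum_jb_j^2)^{1/2}$ and
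\[
\vol(B_U)=\prod_{j=1}^nb_j\le
\frac{(\norm{w}_2/2)^n}{\sqrt{\det S(A)}}.
\]
\end{corollary}

\begin{proof}
Propositions~\ref{prop:slab} and~\ref{prop:support} give
$\widthop_{u_j}(\X)\le b_j$ for each $j$, and
$\prod_j\lambda_j=\det S(A)$.
\end{proof}

\section{Perspective on the duality argument}
The proof of Proposition~\ref{prop:support} constructs the multiplier
whose existence \cite{CalafioreGeometry} takes from strong duality. Let
$v$ be a unit vector, let $p$ be an optimal weight with $\rho(p)>0$, and
let $x=Ap+\rho(p)v$. Then $\mu\doteq p/(2\rho(p))\ge0$ satisfies
\[
v=2\sum_{i=1}^m\mu_i\,(x-a^{(i)}),\qquad \mu\tran s(x)=0,
\]
which, with $s(x)\ge0$, are the KKT conditions. The multiplier can escape
to infinity as $\Hset$ shrinks, whereas $p$ stays in a compact set. This
is why no constraint qualification was needed.

For a concrete case, take the anchors $(1,0)$ and $(-1,0)$ with
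$\xi_1^+=\xi_2^+=1+\varepsilon^2$, $\varepsilon\ge0$, and $v=(0,1)$. For
$p=\frac12(1+\theta,1-\theta)$, $\abs{\theta}\le1$, we find
$Ap=(\theta,0)$ and
\[
g(p)=\rho(p)=\sqrt{\varepsilon^2+\theta^2}.
\]
For every $\varepsilon\ge0$ the minimum is attained at $\theta=0$, and the
support point is $(0,\varepsilon)$. The Lagrangian dual function at
$\mu=\tau p$, $\tau>0$, equals
\[
\tau(\varepsilon^2+\theta^2)+\frac1{4\tau}.
\]
Its minimizer has $\tau=1/(2\varepsilon)$ when $\varepsilon>0$, and there
is no minimizer when $\varepsilon=0$. Such tangent cases could also be
reached from \cite{CalafioreGeometry} by enlarging the balls and passing
to the limit. In our proof they take one sentence.

\section{Conclusions}
For a nonempty intersection of balls, the enclosing-ball certificate and
the exact support formula of \cite{CalafioreGeometry} both follow from
identity \eqref{eq:identity}. The whole of the exactness argument is
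\eqref{eq:slack}: at the top point of a weighted ball of positive radius,
the slack of each constraint is a positive multiple of the rate at which
the top rises when weight is moved to that constraint. For affinely
spanning anchors, one further weighted sum gives the polyhedral bound, and
with it the hybrid width, diameter, and volume certificates.

\end{document}
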